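# Counting Lost Bets: A Short Proof that Low Average Regret Selects a World Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Why should doing well on a family of bets reveal an environment's dynamics? Nayebi (2026, Theorem 1) considers a stochastic goal-conditioned policy in a finite, communicating, fully observed environment. If its average normalized regret on $n$-trial threshold goals is at most $\bar\delta$, then its first actions determine the transition probabilities with mean absolute error at most $t_\gamma/\sqrt n+\bar\delta/c(\gamma)+O(1/n)$. Here $\gamma\in(0,\frac12)$ is a margin parameter, and both $t_\gamma$ and $1/c(\gamma)$ exceed $1$.

We give a short, self-contained proof by counting lost bets. The agent's losses bound its estimation error, and regret compares those losses with the losses of a rival who bets on the mean. The proof uses no margins, medians or tail inequalities. For the same goals, estimator and hypotheses, it gives the stronger bound $1/(2\sqrt n)+\bar\delta+2/n$, and it also strengthens the variance-dependent form of the theorem.

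## 1 Introduction

How much argument does it take to get from an agent's regret to a model of its environment?

Richens et al. (2025) extract a transition probability $p$ by offering the agent bets. For each threshold $k$, the agent must declare whether the transition will occur more than $k$ times in $n$ trials, and then run the trials. Their agent is deterministic and has small regret on every goal. Nayebi (2026) shows that recovery survives when the agent is stochastic and its regret is small only *on average*.

Nayebi's approach rests on a margin lemma: regret controls the probability of choosing the worse side of a bet, provided that the bet is at least $\gamma$ away from fair. Nearly fair bets must be accounted for separately. The resulting bound has one coefficient that diverges as $\gamma\to0$ and another that diverges as $\gamma\to\frac12$.

**Our contribution.** We track the probability that the agent *loses* a bet, in place of the probability that it chooses the worse side. All thresholds can then be treated alike. Let $N\sim\mathrm{Bin}(n,p)$, let $j$ be an integer nearest to $np$, and let $\delta_k$ be the regret at threshold $k$. Nayebi's estimator $\widehat p$ satisfies

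$$
n|\widehat p-p|-\tfrac12
\;\le\;\sum_k\Pr(\text{the agent loses bet }k)
\;\le\;\sum_k\delta_k+\mathbb E|N-j|.
$$

The first inequality holds because a winning bet agrees with the outcome. The second holds because a rival who bets as though $N=j$ loses at exactly $|N-j|$ thresholds. Since $\mathbb E|N-j|\le\sqrt{np(1-p)}+\frac12$, the theorem follows.

This simplifies matters in three ways. **(i)** There is no margin lemma and no division of the thresholds into classes. **(ii)** Only the mean and variance of the count are used. **(iii)** The optimal policy is never identified, since one explicit rival suffices. The argument can be summarized as follows:

> The error of the extracted model is bounded by the bets the agent loses, and an agent with low regret loses few more bets than someone who knows the mean.

The statements are in §4 and §5. Appendices A and B contain the whole proof of the main theorem, including the passage from trajectories to binomial counts.

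## 2 Related Work

The threshold goals originate with Richens et al. (2025), who locate the threshold at which a deterministic agent changes sides. Cifuentes (2026, Theorem 2) extends that method to stochastic agents with worst-case regret below $\frac12$, using a margin inequality, a switching index and Bernstein's inequality. We borrow from Cifuentes the use of uniformly random actions to complete the trials. Under average regret an agent may answer individual thresholds as badly as possible, so these switching arguments do not apply directly.

The average-regret theorem and the estimator that we analyze are due to Nayebi (2026), whose proof is the only earlier one we know at this generality. Our description of its method is based on the main text of that paper, not its appendix. Lu et al. (2026) obtain error $O(1/n)+O(\delta)$ for deterministic agents with small worst-case regret $\delta$ on a different goal family. Goyal and Yadav (2026) recover observable predictions from deterministic agents in partially observed environments, and they also use sums of threshold answers as estimators.

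Our counting idea has a close precedent in supervised learning. Li and Lin (2007) bound the error of a sum of threshold classifiers by their number of mistakes. Langford and Zadrozny (2005) and Langford et al. (2006) prove related regret bounds for probabilities and quantiles. We also use the elementary coupling inequality (see Lindvall, 1992) and the device, familiar from bandit theory, of drawing outcomes in advance (see Lattimore and Szepesvári, 2020). What we add is the observation that these ideas prove the average-regret theorem directly, with better constants. None of these works is invoked as a black box.

## 3 Notation and Constants

A *policy* maps finite histories to distributions over actions. A *goal* is an event of trajectories, and a *goal-conditioned policy* $\pi$ assigns a policy to each goal. For a given goal, let $V$ be the probability that $\pi$ achieves it, and let $V^\star$ be the supremum of this probability over all policies. Every goal below has $V^\star>0$. The *normalized regret* is $\delta:=1-V/V^\star\in[0,1]$. Since $V^\star\le1$,

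$$
V^\star-V=\delta V^\star\le\delta. \tag{1}
$$

The following constants, defined for $\gamma\in(0,\frac12)$, are needed only to state Nayebi's bound:

$$
c(\gamma):=\frac{4\gamma}{1+2\gamma}<1,\qquad t_\gamma:=\sqrt{\frac{1+2\gamma}{1-2\gamma}}>1. \tag{2}
$$

## 4 World model recovery in fully observed environments

The environment has a finite state set $\mathcal S$, a finite action set $\mathcal A$ containing two distinct marker actions $L,R$, and a stationary kernel $P_{ss'}(a)=P(s'\mid s,a)$. It is *communicating*: every state can be reached from every other with positive probability under some action sequence. Trajectories $(S_0,A_0,S_1,A_1,\dots)$ start at a fixed state $s_0$.

**Definition 1 (Threshold goals; Nayebi, 2026).** Fix $n\ge1$ and a triple $(s,a,s')$. An *attempt* is a time $t\ge1$ with $(S_t,A_t)=(s,a)$, and it is a *hit* if $S_{t+1}=s'$. Let $N_n$ be the number of hits among the first $n$ attempts. For $k\in\{0,\dots,n\}$, the goal $G^{(n)}_{s,a,s',k}$ is the event that at least $n$ attempts occur and

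$$
(A_0=L\ \text{ and }\ N_n\le k)\qquad\text{or}\qquad(A_0=R\ \text{ and }\ N_n>k).
$$

An agent may abandon its attempts, so $N_n$ need not be binomial. The following standard facts take care of this.

**Lemma 1 (The count can be drawn in advance).** *Fix $n$ and $(s,a,s')$, and put $p=P_{ss'}(a)$.*

*(a) The trajectory of any policy can be generated jointly with a variable $N\sim\mathrm{Bin}(n,p)$ so that $N_n=N$ whenever at least $n$ attempts occur.*

*(b) A policy that acts uniformly at random at all times $t\ge1$ almost surely makes at least $n$ attempts.*

In particular, playing $L$ or $R$ and then acting at random succeeds with probability $\Pr(N\le k)$ or $\Pr(N>k)$, respectively. Hence $V^\star\ge\frac12$ for every threshold goal.

**Diagnostic setup.** Let $\pi$ be any goal-conditioned policy. On the goal $G^{(n)}_{s,a,s',k}$, let $q_{s,a,s',k}$ be its probability of playing $A_0=L$, and let $\delta_{s,a,s',k}$ be its normalized regret. Nayebi's estimator is

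$$
\widehat P_{ss'}(a):=\operatorname{clip}_{[0,1]}\left[\frac1n\left(\sum_{k=0}^n(1-q_{s,a,s',k})-\frac12\right)\right]. \tag{3}
$$

Expectations over $(s,a,s')\in\mathcal S\times\mathcal A\times\mathcal S$ and $k\in\{0,\dots,n\}$ are uniform.

**Theorem 1 (Average regret ⇒ transition model, without margins).** *In the diagnostic setup, every triple $(s,a,s')$ satisfies*

$$
\big|\widehat P_{ss'}(a)-P_{ss'}(a)\big|
\le\sqrt{\frac{P_{ss'}(a)(1-P_{ss'}(a))}{n}}+\mathbb E_k[\delta_{s,a,s',k}]+\frac2n. \tag{4}
$$

*Consequently, if $\mathbb E_{(s,a,s',k)}[\delta_{s,a,s',k}]\le\bar\delta$, then*

$$
\begin{aligned}
\mathbb E_{(s,a,s')}\big|\widehat P_{ss'}(a)-P_{ss'}(a)\big|
&\le\mathbb E_{(s,a,s')}\sqrt{\frac{P_{ss'}(a)(1-P_{ss'}(a))}{n}}+\bar\delta+\frac2n\\
&\le\frac1{2\sqrt n}+\bar\delta+\frac2n.
\end{aligned} \tag{5}
$$

By (2), we have $2t_\gamma>1$ and $1/c(\gamma)>1$. Enlarging the coefficients in (5) therefore gives both forms of the original theorem, with an explicit remainder that does not depend on $\gamma$.

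**Corollary 1 (Nayebi, 2026, Theorem 1).** *Under the hypotheses of (5), for every $\gamma\in(0,\frac12)$,*

$$
\begin{aligned}
\mathbb E_{(s,a,s')}\big|\widehat P_{ss'}(a)-P_{ss'}(a)\big|
&\le2t_\gamma\,\mathbb E_{(s,a,s')}\sqrt{\frac{P_{ss'}(a)(1-P_{ss'}(a))}{n}}+\frac{\bar\delta}{c(\gamma)}+\frac2n\\
&\le\frac{t_\gamma}{\sqrt n}+\frac{\bar\delta}{c(\gamma)}+\frac2n.
\end{aligned}
$$

**Remark 1 (Policies covered).** The agent may randomize, use its whole history, begin with an action other than $L$ or $R$, or fail to finish the trials. The one-step betting model, in which $V=q\Pr(N\le k)+(1-q)\Pr(N>k)$, is the special case of an agent that chooses a marker and then acts at random. Nayebi's additional assumption that actions influence transitions is not needed.

**Remark 2 (The regret coefficient is sharp for this estimator).** Let $\mathcal S=\mathcal A=\{L,R\}$, and let action $a$ lead to state $a$ with certainty. Every goal then has $V^\star=1$. An agent that plays the losing marker with probability $d$, plays the winning marker otherwise, and then acts at random has regret $d$ on every goal. The sum in (3) is $(n+1)d$ when $P_{ss'}(a)=0$, and $n(1-d)+d$ when $P_{ss'}(a)=1$. In both cases the error tends to $d$ as $n\to\infty$. So the coefficient $1$ of $\bar\delta$ in (5) cannot be lowered.

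## 5 Predictive-State Recovery under Partial Observability

Comparison with a rival who rounds the truth also yields Nayebi's recovery theorem for partially observed environments. We include it to illustrate the method. The bound is unchanged, and the calculation is in the spirit of Langford and Zadrozny (2005).

**Lottery setup.** A *test* $T$ consists of an action sequence and an event of the resulting observations. Let $p_T(h)$ be the probability of that event when the actions are executed after history $h$. Fix $K\ge1$ and put $\lambda_k=(k-\frac12)/K$ for $1\le k\le K$. In the $k$th bet, the agent stakes its success on the test with probability $q_k=q_k(h,T)$, and otherwise on an independent lottery that wins with probability $\lambda_k$. Thus

$$
V_k=\lambda_k+q_k\big(p_T(h)-\lambda_k\big),\qquad V_k^\star=\max\{p_T(h),\lambda_k\}.
$$

Let $\delta_k(h,T)$ be the normalized regret, and set $\widehat p_T(h):=\frac1K\sum_{k=1}^Kq_k$.

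**Theorem 2 (Lottery bets ⇒ predictive state; Nayebi, 2026, Theorem 3).** *In the lottery setup, suppose that $\mathbb E\big[\frac1K\sum_k\delta_k(h,T)\big]\le\bar\delta_K$ under some distribution of $(h,T)$. Then, under the same distribution,*

$$
\mathbb E\big[(\widehat p_T(h)-p_T(h))^2\big]\le2\bar\delta_K+\frac1{4K^2}.
$$

## 6 Discussion

Each term of (5) has a direct meaning. The square root accounts for the bets lost to chance by someone who knows $p$. The term $\bar\delta$ accounts for the additional bets that the agent loses. The remainder comes from the discreteness of the thresholds. Nearly fair bets need no separate treatment because the rival also loses them about half the time, so their cost is already part of the first term.

As in the original theorem, the conclusion is that a model can be read from the policy's answers to these particular goals. We do not claim that the $n^{-1/2}$ term is optimal, or that (3) is the best estimator.

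## References

- Cifuentes, S. (2026). General agents contain world models, even under partial observability and stochasticity. arXiv:2602.03146.
- Goyal, K., and Yadav, S. (2026). From goal competence to predictive world models in POMDPs. arXiv:2612.45693.
- Langford, J., Oliveira, R., and Zadrozny, B. (2006). Predicting conditional quantiles via reduction to classification. *UAI*. arXiv:1206.6860.
- Langford, J., and Zadrozny, B. (2005). Estimating class membership probabilities using classifier learners. *AISTATS*.
- Lattimore, T., and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Li, L., and Lin, H.-T. (2007). Ordinal regression by extended binary classification. *Advances in Neural Information Processing Systems*, 19.
- Lindvall, T. (1992). *Lectures on the Coupling Method*. Wiley.
- Lu, Y., Wu, Y., Lu, X., and Li, T. (2026). World models in pieces: Structural certification for general agents. *ICML*. arXiv:2606.24842.
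- Nayebi, A. (2026). What capable agents must know: Selection theorems for robust decision-making under uncertainty. *UAI*, PMLR 337, 4773–4795. arXiv:2603.02491.
- Richens, J., Everitt, T., and Abel, D. (2025). General agents need world models. *ICML*, PMLR 267, 51659–51687.

## A Proof of Lemma 1

(a) Draw $Y_1,\dots,Y_n$ independently from $P(\cdot\mid s,a)$, hidden from the agent. Use $Y_i$ as the next state at the $i$th attempt, and use fresh randomness for all actions and all other transitions. No draw is used twice, so every finite history has its usual probability, the product of its action and transition probabilities. Take $N:=\#\{i:Y_i=s'\}$.

(b) From every state, some path of positive probability reaches $s$ in fewer than $|\mathcal S|$ steps. By finiteness, there is an $\varepsilon>0$ such that each block of $|\mathcal S|$ random actions contains an attempt with probability at least $\varepsilon$, whatever the past. The probability that $m$ consecutive blocks contain no attempt is at most $(1-\varepsilon)^m\to0$. So, almost surely, every time is followed by a further attempt. ∎

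## B Proof of Theorem 1

Fix $(s,a,s')$ and write $p,\widehat p,G_k,q_k,\delta_k,V_k,V_k^\star$ for the associated quantities. All sums run over $k=0,\dots,n$. Take $N$ from Lemma 1(a). Its law is $\mathrm{Bin}(n,p)$ whichever policy is run.

**The agent's losses bound its error.** On $G_k$, we have $A_0\ne L$ if and only if $N>k$. The indicators of these two events therefore differ only when the agent fails, so

$$
\big|(1-q_k)-\Pr(N>k)\big|\le1-V_k.
$$

Sum over $k$ and use $\sum_k\Pr(N>k)=\mathbb EN=np$. Clipping cannot increase the distance to $p\in[0,1]$, so (3) gives

$$
n|\widehat p-p|\le\tfrac12+\sum_k(1-V_k). \tag{6}
$$

**A rival loses few bets.** Let $j\in\{0,\dots,n\}$ be an integer nearest to $np$. On goal $G_k$, the rival plays $L$ if $j\le k$ and $R$ otherwise, and then acts uniformly at random. By Lemma 1, it fails with probability $\Pr\big(\min\{j,N\}\le k<\max\{j,N\}\big)$. Exactly $|N-j|$ thresholds lie in this range. Hence, by the triangle and Cauchy–Schwarz inequalities,

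$$
\sum_k(1-V_k^\star)\le\mathbb E|N-j|\le\mathbb E|N-np|+\tfrac12\le\sqrt{np(1-p)}+\tfrac12. \tag{7}
$$

**Regret compares the two.** By (1), $1-V_k\le(1-V_k^\star)+\delta_k$. Combining this with (6) and (7),

$$
n|\widehat p-p|\le\sqrt{np(1-p)}+\sum_k\delta_k+1.
$$

Since $\sum_k\delta_k=(n+1)\,\mathbb E_k[\delta_k]\le n\,\mathbb E_k[\delta_k]+1$, dividing by $n$ proves (4). Averaging over triples and using $p(1-p)\le\frac14$ proves (5). ∎

## C Proof of Theorem 2

Fix $(h,T)$ and write $p=p_T(h)$ and $\widehat p=\widehat p_T(h)$. Sums run over $k=1,\dots,K$. Since each $q_k\in[0,1]$,

$$
\widehat p^{\,2}=\frac1{K^2}\sum_kq_k\Big(q_k+2\sum_{i<k}q_i\Big)\le\frac1{K^2}\sum_kq_k(2k-1)=\frac2K\sum_kq_k\lambda_k. \tag{8}
$$

Choose $j\in\{0,\dots,K\}$ so that $r:=j/K$ is nearest to $p$. A rival who chooses the test exactly when $k\le j$ shows that $V_k^\star\ge\lambda_k+\mathbf 1\{k\le j\}(p-\lambda_k)$. Using (1), (8) and $\frac1K\sum_{k\le j}\lambda_k=r^2/2$, we obtain

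$$
\begin{aligned}
\frac1K\sum_k\delta_k
&\ge\frac1K\sum_k\big(\mathbf 1\{k\le j\}-q_k\big)(p-\lambda_k)\\
&\ge pr-\frac{r^2}2-p\widehat p+\frac{\widehat p^{\,2}}2
=\frac{(\widehat p-p)^2-(r-p)^2}{2}.
\end{aligned}
$$

Since $|r-p|\le1/(2K)$, rearranging and taking expectations proves the theorem. ∎
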